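# The Coverage–Efficiency Frontier of Online Conformal Prediction with One-Bit Feedback Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

For adversarial conformity scores of path length $\mathcal P_T$, Vaze [1] showed that adaptive conformal inference keeps both the cumulative coverage violation $Q(T)$ and the efficiency regret $R(T)$ at $O(\sqrt{T(1+\mathcal P_T)})$, using one bit of feedback per round. We determine how far this pair of guarantees can be improved.

Suppose that the scores rise by at most $U$ in total, and require $Q(T)\le aU$. For every non-integer $a>0$, with $k=\lfloor a\rfloor$, the minimax regret is $\Theta_a(T^{1/(k+1)}U^{k/(k+1)})$. The *constant* in the coverage guarantee therefore determines the *exponent* in the efficiency guarantee, and that exponent jumps at every integer. When $U$ is unknown, randomized algorithms attain the same exponents, while deterministic algorithms lose exactly one step of the staircase. Without a coverage requirement, the minimax regret for path length $P$ is $(1+o(1))P\log(T/P)/\log\log(T/P)$, including the leading constant.

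## 1 Introduction

Conformal prediction turns a score function $s$ and a threshold $q$ into the prediction set $\{y:s(X,y)\le q\}$. Raising the threshold improves *coverage*, because the set contains more responses. It harms *efficiency*, because the set becomes larger. When the data change over time, the threshold has to be adjusted online with both objectives in mind.

### 1.1 Online Conformal Prediction with Adversarial Scores

We work in Model I of [1]. In round $t$, an adversary picks a score $r_t\in[0,1]$ and the learner picks a threshold $q_t\in[0,1]$. The learner then sees only the bit $\mathbf 1(r_t\le q_t)$. The round is *covered* if this bit is one, and is a *miss* otherwise. The two costs are
$$
Q(T)=\sum_{t=1}^T(r_t-q_t)_+,\qquad R(T)=\sum_{t=1}^T|\Lambda(q_t)-\Lambda(r_t)|,
$$
where the set size $\Lambda$ is nondecreasing and $L$-Lipschitz. The worst such function is $\Lambda(q)=Lq$, so we take $\Lambda(q)=q$ throughout.

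Let $\mathcal P_T=\sum_{t\ge2}|r_t-r_{t-1}|$. Vaze [1] proved that adaptive conformal inference (ACI) [2], suitably tuned, achieves $Q(T),R(T)=O(\sqrt{T(1+\mathcal P_T)})$, and pointed out that this uses only the coverage bit. No lower bound for this model is given there.

The restriction to one bit is what makes the problem nontrivial. A learner who sees the scores can play $q_1=1$ and $q_t=r_{t-1}$. Its regret is at most $1+\mathcal P_T$, and its violation equals the *upward variation*
$$
\mathcal U_T=\sum_{t\ge2}(r_t-r_{t-1})_+,\qquad |\mathcal P_T-2\,\mathcal U_T|\le1 .
$$

### 1.2 Limitations of Known Results

**Symmetric versus one-sided error.** In a study of dynamic pricing, Paes Leme, Sivan, Teng and Worah [3] considered the loss $R(T)$ under the same feedback. With $\bar\epsilon=\mathcal P_T/(T-1)$, they obtain average loss $\tilde O(\bar\epsilon\log T)$ without knowing $\bar\epsilon$, and prove a lower bound of $\Omega(\bar\epsilon)$. So the square-root rate is already known to be improvable. Their bounds leave a logarithmic gap, however, and do not show what it costs to hold $Q(T)$ within a constant factor of $\mathcal U_T$. We find that this cost is polynomial in $T$.

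**Trade-offs up to constant factors.** The closest trade-off is due to Srinivas [4], for full feedback and a static comparator. There, a $\mu$-approximation in interval length multiplies the number of mistakes by a factor of order $\log(1/w)/\log\mu$, where $w$ is a minimum width. Our arguments also use geometrically spaced scales. But a bound that loses a constant factor in coverage cannot identify the exponent of the regret, nor its jumps.

**Different notions of coverage.** Liang, Ren and Chen [5] obtain minimax rates for training-conditional coverage with independent drifting data. Gui, Barber and Ma [6] study the cost of enforcing long-run coverage. Those criteria concern the probability or frequency of a miss, whereas $Q(T)$ measures its size.

### 1.3 Problem Formulation and Results

**Setting I: known variation budget.** Consider all score sequences with $\mathcal U_T\le U$. Let $R^*(T,U,a)$ be the smallest worst-case value of $\mathbb E R(T)$ among algorithms with worst-case $\mathbb E Q(T)\le aU$. Theorems 1 and 2 show that for non-integer $a>0$ and $1\le U\le c_aT$,
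$$
R^*(T,U,a)=\Theta_a\!\left(T^{\frac1{k+1}}U^{\frac k{k+1}}\right),\qquad k=\lfloor a\rfloor. \tag{1}
$$
In particular, the violation in [1] can be reduced to $1.01\,U$ without changing the order of the regret. At any fixed $a\in(1,2)$, that square-root regret is optimal. At any fixed $a>2$, it is not.

**Setting II: unknown variation budget.** Now one algorithm must achieve regret $T^{\theta+o(1)}(1+\mathcal U_T)^{1-\theta}$ for all sequences at once. Theorems 3 and 4 give the best exponent $\theta$.

| Coverage factor $a$ | $(1,2)$ | $(2,3)$ | $(k,k+1)$ |
|---|---|---|---|
| Known budget, deterministic or randomized | $1/2$ | $1/3$ | $1/(k+1)$ |
| Unknown budget, randomized | $1/2$ | $1/3$ | $1/(k+1)$ |
| Unknown budget, deterministic | $1$ | $1/2$ | $1/k$ |

**Setting III: no coverage requirement.** Theorem 5 gives the minimax value of $R(T)$ with its leading constant. For a known path length, this closes the gap in [3].

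**Relation to search problems.** Geometrically increasing guesses are classical in unbounded search and online bidding [7, 8]. Approaching an unknown threshold in small steps from its cheap side appears in congestion control and pricing [9, 10]. Checking a bracket, and checking at random times, are used in [3]. We borrow all of these devices. The additional work is to charge each unit of upward movement at most $k$ times, up to an arbitrarily small excess, while the target keeps moving, and to prove that this cannot be improved.

**Notation and conventions.** Logarithms are natural, and $C$ denotes a universal constant. Upper bounds hold against an adaptive adversary, who chooses $r_t$ knowing the past but not the learner's round-$t$ coin. Lower bounds use sequences fixed in advance. We write $r(\cdot)$ for the linear interpolation of the scores.

Our algorithms may name any real threshold $q$ and play its projection onto $[0,1]$. The bit $\mathbf 1(r_t\le q)$ is still available, since it is known in advance when $q\notin[0,1]$. Projection increases neither cost, so we analyze the unprojected thresholds.

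## 2 Setting I: Known Variation Budget

### 2.1 Algorithm: Ladder

**Basic idea.** The learner lowers its threshold in small steps, so that a miss it causes itself is cheap. After a miss, it climbs a short ladder of widely spaced rungs, so that a jump in the score is missed only a few times.

**Template.** Fix $\eta\in(0,1/8]$ and $\rho\in(0,1]$. The state is an *anchor* $c$ and a *ceiling* $h$. Play $q_1=1$, set $c=0$ and $h=1$, and alternate between two phases.

1. **Descent.** Each round is either a *probe* or a *hold*.
   - A probe plays $h-\eta\max\{|h-c|,\rho\}$. If covered, this threshold becomes the new $h$.
   - A hold plays $h+g$, for a margin $g\ge0$, and leaves $h$ unchanged.

   At the first miss, set $c\leftarrow h$ and start a climb.

2. **Climb.** Play $c+x$, with $x$ running through a nondecreasing list of positive *rungs* that ends at $1$. The first covered threshold becomes the new $h$, and a descent starts in the next round.

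Every ceiling has covered a score. Hence $c\ge0$, and the last rung always covers.

**Paused Ladder.** Given an integer $k\ge1$ and $b>1$, put $\delta=b^{-k}$, $\rho=\delta$ and $g=0$. The rungs are $\delta b,\delta b^2,\dots,\delta b^k$. A descent probes in every round, except for one pause of $\lceil b\rceil$ holds that begins when $h-c\le\delta$ for the first time.

### 2.2 Upper Bound

**Theorem 1.** *Let $\Gamma=1+\mathcal P_T+Tb^{-(k+1)}$. On every score sequence, Paused Ladder satisfies*
$$
Q(T)\le k\,\mathcal U_T+2\eta\Gamma,\qquad R(T)\le \frac{Ckb}{\eta}\,\Gamma .
$$

The proof is in Section 6.

Suppose that $\mathcal U_T\le U$, with $1\le U<T$, and that $a\in(k,k+1)$. Choose $b=(T/U)^{1/(k+1)}$ and $\eta=(a-k)/10$. Then $\Gamma\le5U$, so
$$
Q(T)\le aU,\qquad R(T)\le\frac{Ck}{a-k}\,T^{\frac1{k+1}}U^{\frac k{k+1}} .
$$
For $k=0$, play $q_t\equiv1$. This proves the upper bound in (1).

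### 2.3 Minimax Lower Bound

**The underlying dilemma.** A miss does not reveal how far the score has jumped. To cover a large jump after at most $k$ misses, the learner must get from the scale $U/T$ to a constant scale in $k+1$ moves, counting its standing margin as the first. One of these moves must multiply the scale by about $(T/U)^{1/(k+1)}$. The adversary can provoke that move with a small jump. Such false alarms use only a small fraction of the variation budget, so nearly all of it remains available for large jumps. This is why mixing two strategies does not smooth the staircase.

**Theorem 2.** *Let $a\ge0$, $k=\lfloor a\rfloor$ and $\xi=\frac16\left(1-\frac a{k+1}\right)$. If $U\ge1$ and $T/U\ge4\cdot5^{k+1}\xi^{-3}$, then*
$$
R^*(T,U,a)\ge\frac{\xi^5}{8(k+1)}\,T^{\frac1{k+1}}U^{\frac k{k+1}} .
$$

The proof is in Section 7.

**Remark 1 (Censored feedback).** The proof of Theorem 2 uses only the fact that a miss reveals nothing further about the score. Hence (1) also holds when the learner sees $r_t$ in every covered round.

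**Remark 2 (Integer values of $a$).** Theorem 2 includes $a=k$. Taking $\eta=1/\log(T/U)$ in Theorem 1 matches it up to a logarithm, with violation $(k+o(1))U$ as $T/U\to\infty$. We do not determine the rate under the exact constraint $Q(T)\le kU$ for $k\ge1$.

## 3 Setting II: Unknown Variation Budget

### 3.1 Algorithm: Lazy Ladder

The score can move unseen during a predictable pause, which prevents the learner from estimating $\mathcal U_T$. We therefore replace the pause by random holds.

Fix an integer $k\ge1$ and $p\in(0,1]$, and use the template with $\rho=1/T$. Consider the run of consecutive misses that begins at the end of descent $j$. Let $m_j$ be the positive part of the last missed threshold minus the new anchor. Define
$$
G_j=1+\sum_{i\le j}m_i,\qquad b_j=(T/G_{j-1})^{1/(k+1)},\qquad\delta_j=b_j^{-k}.
$$
Lemma 6 below gives $G_j\le1+\mathcal U_T\le T$, so $b_j\ge1$.

In each round, draw an independent coin $\pi_t\sim\mathrm{Bernoulli}(p)$. During descent $j$, probe if $\pi_t=1$, and otherwise hold with margin $g=\delta_j$. If the descent ends with a missed probe, use the rungs $\delta_j,\delta_jb_j,\dots,\delta_jb_j^k$. If it ends with a missed hold, omit the first of these rungs, which has just been tried.

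### 3.2 Main Result

**Theorem 3.** *Lazy Ladder satisfies*
$$
\mathbb E Q(T)\le(k+p+4\eta)\,\mathbb E\,\mathcal U_T+4\eta,
$$
$$
\mathbb E R(T)\le\frac{Ck}{p\eta}\,\mathbb E\!\left[T^{\frac1{k+1}}(1+\mathcal U_T)^{\frac k{k+1}}+(1+\mathcal U_T)\log(eT)\right].
$$

Call $\theta\in[0,1]$ *attainable at level $a$* if there are algorithms, one for each $T$, and numbers $K=T^{o(1)}$ such that every score sequence satisfies
$$
\mathbb E Q(T)\le a\,\mathcal U_T+K,\qquad \mathbb E R(T)\le K\,T^\theta(1+\mathcal U_T)^{1-\theta}. \tag{2}
$$

**Theorem 4.** *Let $k\ge1$ be an integer and $a\in(k,k+1)$. The smallest attainable $\theta$ is $1/(k+1)$ for randomized algorithms and $1/k$ for deterministic algorithms.*

The proofs are in Sections 6 and 8.

**Remark 3 (Why exactly one step is lost).** To rule out hidden movement, a deterministic learner must invite a miss very often, and at predictable times. The adversary places its jumps at those times. The first miss after a jump then carries no information.

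## 4 Setting III: No Coverage Requirement

### 4.1 Algorithm: Two-Sided Ladder

Fix $b\ge2$ and $\rho\in(0,1]$. Start with center $c=1/2$ and radius $\lambda=1$, and repeat the following *stage*.

1. Play $c$. Set $\sigma=1$ after a miss and $\sigma=-1$ otherwise.
2. Play $c+\frac32\sigma\lambda b^i$ for $i=0,1,\dots$ until the feedback bit changes.
3. With this last $i$, set $c\leftarrow c+\frac34\sigma\lambda b^i$ and $\lambda\leftarrow\max\{\frac34\lambda b^i,\rho\}$.

### 4.2 Main Result

**Theorem 5.** *On every score sequence, Two-Sided Ladder satisfies*
$$
R(T)\le\mathcal P_T\log_b(2/\rho)+20b\,\mathcal P_T+12(1+\rho T). \tag{3}
$$
*Moreover, as $T/P\to\infty$ with $P\ge1$,*
$$
\inf_{\text{algorithms}}\ \sup_{\mathcal P_T\le P}\mathbb E R(T)=(1+o(1))\,\frac{P\log(T/P)}{\log\log(T/P)} .
$$

The proof is in Section 9.

**Remark 4.** The choice $\rho=1/T$ and $b=\log T/(\log\log T)^2$ needs no knowledge of the path length. It gives $Q(T)\le R(T)\le24+(1+o(1))\mathcal P_T\log T/\log\log T$.

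## 5 Conclusions

With full feedback, violation $\mathcal U_T$ and regret $1+\mathcal P_T$ are available together. With one bit they compete, and each additional multiple of $\mathcal U_T$ allowed in the violation improves the regret exponent by one step. The regret cannot fall below the logarithmic rate of Theorem 5.

Two questions remain. One is the rate exactly at the integers. The other is whether the same frontier is compatible with a prescribed long-run miss frequency, which ACI targets but which does not enter the objectives of Model I.

## 6 Proofs of Theorems 1 and 3

### Step 1: Indexing the descents

Let $s_1<\dots<s_n$ be the rounds in which a descent ends with a miss. Put $s_0=1$ and $s_{n+1}=T$. Descent $n+1$ may be empty. For $1\le j\le n$, define the following.

- $c_j$ is the ceiling in round $s_j$, which becomes the new anchor. We set $c_0=0$.
- $s_j'<s_j$ is the round in which that ceiling was set.
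- $e_j$ is the last round of the run of misses beginning at $s_j$, and $m_j=(q_{e_j}-c_j)_+\le1$.
- $\Delta_j=\max\{|c_j-c_{j-1}|,\rho\}$. We set $\Delta_0=0$ and $D=\sum_j\Delta_j$, so that $n\rho\le D$.

The windows $(s_j',e_j]$ are disjoint, and
$$
r_{s_j'}\le c_j,\qquad r_{s_j}>q_{s_j}\ge c_j-\eta\Delta_j. \tag{4}
$$

Call $h-c$ the *offset*. An *opening round* is round 1 or a round in which a rung covers. Let $y_j\le1$ be the offset created by the $j$-th opening round, and put $Y=\sum_jy_j$. Write $h_t$ for the ceiling at the start of round $t$, and $u_t=(r_t-r_{t-1})_+$.

For $1\le j\le n+1$, let $P_j$ be the variation of the scores on $[s_{j-1},s_j]$. Then $\sum_jP_j=\mathcal P_T$, and
$$
c_{j-1}-r_t\le\eta\Delta_{j-1}+P_j\qquad(s_{j-1}\le t\le s_j). \tag{5}
$$
This follows from (4) for $j\ge2$, and from $c_0=0$ for $j=1$.

### Step 2: An accounting lemma

**Lemma 6.** *Every execution of the template satisfies:*

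1. $\sum_jm_j\le\mathcal U_T$.
2. $\sum_j|c_j-c_{j-1}|\le1+\mathcal P_T+2\eta D$.
3. $\displaystyle\sum_{t\text{ opening}}(q_t-r_t)+\sum_{t\text{ probe}}(h_t-r_t)_+\le\frac C\eta\big[Y+\log(e/\rho)(1+\mathcal P_T+D)\big]$.

*Proof.* (1) If $m_j>0$, then $r_{e_j}-r_{s_j'}>m_j$. Sum over the disjoint windows.

(2) By (4) and continuity, some $\tau_j\in[s_j',s_j]$ has $r(\tau_j)\in[c_j-\eta\Delta_j,c_j]$. These times increase with $j$. We have $|c_1-c_0|\le1+\eta\Delta_1$, and for $j\ge2$,
$$
|c_j-c_{j-1}|\le|r(\tau_j)-r(\tau_{j-1})|+\eta\Delta_j+\eta\Delta_{j-1}.
$$
Summing proves the claim.

(3) All anchors lie in $[0,2]$, by induction. Indeed, if $c_{j-1}\in[0,2]$, then the offsets in descent $j$ lie in $[-2,1]$, because ceilings are nonnegative. Thus $\Delta_j\le2$, and (4) gives $c_j\le1+2\eta$.

A covered probe multiplies an offset $y>\rho$ by $1-\eta$. It lowers an offset in $[-\rho,\rho]$ by $\eta\rho$, and it multiplies an offset $y<-\rho$ by $1+\eta$. Hence descent $j$ has at most $C\eta^{-1}\log(e/\rho)$ probes. The positive parts of their starting offsets sum to at most $(y_j+3\rho)/\eta$.

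By (5), a descent round with offset $y$ satisfies
$$
(h_t-r_t)_+\le y_++\eta\Delta_{j-1}+P_j. \tag{6}
$$
Similarly, the $j$-th opening round costs at most $y_j+\eta\Delta_{j-1}+P_j$. Sum over $j$ and use $(n+1)\rho\le1+D$. ∎

### Step 3: Paused Ladder

**Anchor movement.** If descent $j$ ends before or during its pause, then $c_j-c_{j-1}>(1-\eta)\delta$, so $\Delta_j\le\frac87|c_j-c_{j-1}|$. At most $T/b$ descents last beyond their pause, and each of these has $\Delta_j\le|c_j-c_{j-1}|+\delta$. Lemma 6(2) gives
$$
D\le\tfrac87(1+\mathcal P_T+2\eta D)+\delta T/b .
$$
Since $\eta\le1/8$, it follows that $D\le2\Gamma$.

**Coverage.** Run $j$ has at most $k$ misses: the one at $s_j$, and at most $k-1$ missed rungs. In each of them, $r_t\le c_j+\sum_{s_j'<i\le e_j}u_i$. The first threshold is at least $c_j-\eta\Delta_j$, and the others exceed $c_j$. Therefore
$$
Q(T)\le k\,\mathcal U_T+\eta D\le k\,\mathcal U_T+2\eta\Gamma .
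$$

**Efficiency.** We have $R(T)=Q(T)+\sum_t(q_t-r_t)_+$. Only opening rounds, probes and holds contribute to the last sum.

Since $y_{j+1}=b\max\{m_j,\delta\}$, we get $Y\le1+b(\mathcal U_T+D)\le Cb\Gamma$. Also $\log(e/\rho)=1+k\log b\le kb$. A probe has $q_t\le h_t$, so Lemma 6(3) bounds the contribution of opening rounds and probes by $Ckb\Gamma/\eta$. By (6), the holds contribute at most
$$
\lceil b\rceil\sum_{j=1}^{n+1}(\delta+\eta\Delta_{j-1}+P_j)\le Cb\Gamma .
$$
This proves Theorem 1. ∎

### Step 4: Lazy Ladder

**Anchor movement.** Here $n\rho\le1$, so Lemma 6(2) gives $D\le2+\mathcal P_T+D/4$. Hence $D\le4(1+\mathcal U_T)$.

**Coverage.** By (4), the miss at $s_j$ costs at most $\eta\Delta_j+\sum_{s_j'<i\le s_j}u_i$.

Round $s_j-1$ was covered, with threshold $c_j$ or $c_j+\delta_j$. Every later miss $t\in(s_j,e_j]$ therefore has $q_t\ge c_j+\delta_j\ge r_{s_j-1}$, and costs at most $\sum_{s_j\le i\le t}u_i$.

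The run has at most $k+\pi_{s_j}$ misses. So an increment $u_i$ in its window is counted once if $i<s_j$, at most $k+\pi_i$ times if $i=s_j$, and at most $k$ times if $i>s_j$. Thus
$$
Q(T)\le\eta D+\sum_{t\ge2}(k+\pi_t)u_t .
$$
The coin $\pi_t$ is independent of $u_t$. Taking expectations gives the coverage bound.

**Efficiency.** Put $\theta=1/(k+1)\le1/2$ and $\Phi=T^\theta(1+\mathcal U_T)^{1-\theta}$. Lemma 6(1) gives $\delta_j\le\Phi/T$. Since $G_j\le2G_{j-1}$,
$$
\sum_jb_jm_j\le2T^\theta\sum_j\frac{G_j-G_{j-1}}{G_j^\theta}\le2T^\theta\int_0^{G_n}x^{-\theta}\,dx\le4\Phi .
$$
We also have $y_{j+1}\le\delta_j+b_jm_j$. Hence $Y\le6\Phi$.

Every descent round satisfies $(q_t-r_t)_+\le(h_t-r_t)_++\Phi/T$. The phase, the ceiling $h_t$ and the score $r_t$ are all fixed before $\pi_t$ is drawn, so
$$
\mathbb E\sum_{t\text{ in a descent}}(h_t-r_t)_+=\frac1p\,\mathbb E\sum_{t\text{ probe}}(h_t-r_t)_+ .
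$$
Apply Lemma 6(3) with the bounds on $Y$ and $D$, and add $\mathbb E Q(T)$. This proves Theorem 3. ∎

## 7 Proof of Theorem 2

### Step 1: Enforcing the variation budget

**Lemma 7.** *Let $B\ge1$ and $\xi\in(0,1/6]$. Let $Z_1,\dots,Z_n$ be i.i.d. in $[0,\xi^3]$, with $n\mathbb E Z_1\le(1-2\xi)B$. Call $l$ live if $\sum_{i<l}Z_i\le(1-\xi)B$. Then $\sum_{l\text{ live}}Z_l\le B$ always, and each $l$ is live with probability at least $1-\xi$.*

*Proof.* The live indices form an initial segment, whose sum is at most $(1-\xi)B+\xi^3\le B$. The full sum has variance at most $\xi^3B$. By Chebyshev's inequality, it exceeds $(1-\xi)B$ with probability at most $\xi^3B/(\xi B)^2\le\xi$. ∎

### Step 2: The random score sequence

Let $n=\lfloor T/(k+2)\rfloor$, so that $(k+1)n\ge T/4$. Define
$$
H=\xi^3,\qquad\mu=\frac{\xi U}{(k+1)n},\qquad\nu=\frac{(1-3\xi)U}{n},\qquad\beta=\Big(\frac{\xi H}{\mu}\Big)^{\frac1{k+1}} .
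$$
Then
$$
\beta^{k+1}=\frac{(k+1)nH}{U}\ge\frac{\xi^3T}{4U}\ge5^{k+1}. \tag{7}
$$
Put $x_i=\mu\beta^{i+1}$ for $0\le i\le k$, so that $x_k=\xi H$.

Draw i.i.d. heights $Z_1,\dots,Z_n$ as follows. For each $0\le i<k$, the value $x_i$ has probability $\mu/x_i=\beta^{-(i+1)}$. The value $H$ has probability $\nu/H$. The remaining mass is at $0$. By (7), the values $x_i$ have total probability at most $1/4$, and $\nu/H\le(k+1)\beta^{-(k+1)}\le1/5$. Thus $\mathbb P(Z_l=0)\ge1/2$.

We have $n\mathbb E Z_1=n(k\mu+\nu)\le(1-2\xi)U$, so Lemma 7 applies with $B=U$.

Divide time into $n$ blocks of length $k+2$. A live block $l$ consists of one score $0$, followed by $k+1$ scores equal to $Z_l$. All other scores are $0$. Every resulting sequence has $\mathcal U_T\le U$.

### Step 3: The cost of one block

Condition on the learner's random seed and on $Z_1,\dots,Z_{l-1}$, and suppose that block $l$ is live. Number its last $k+1$ rounds $0,\dots,k$. Let $v_i$ be the threshold the learner plays in round $i$ if rounds $0,\dots,i-1$ are all misses. The numbers $v_i$ are fixed by the conditioning, and $Z_l$ is independent of it.

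Call the block *slow* if $v_i<x_i$ for every $i$, and *fast* otherwise.

In a slow block, the outcome $Z_l=H$ causes $k+1$ misses, each of size at least $(1-\xi)H$. The conditional expected violation is therefore at least $(k+1)(1-\xi)\nu$.

In a fast block, let $i$ be the first index with $v_i\ge x_i$.

- If $i=0$, the outcome $Z_l=0$ contributes at least $x_0/2=\mu\beta/2$ to the expected regret.
- If $i\ge1$, consider the outcome $Z_l=x_{i-1}$. All of $v_0,\dots,v_{i-1}$ are below $x_{i-1}$, so they miss and $v_i$ is played. This contributes at least $(\mu/x_{i-1})(x_i-x_{i-1})\ge\mu\beta/2$.

### Step 4: Summing over blocks

Fix an algorithm with $\mathbb E Q(T)\le aU$ on every sequence with $\mathcal U_T\le U$. Let $\phi n$ be the expected number of live fast blocks. The expected number of live slow blocks is at least $(1-\xi-\phi)n$. Averaging over the random sequence gives
$$
(1-6\xi)(k+1)U=aU\ge(1-\xi-\phi)(1-\xi)(1-3\xi)(k+1)U .
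$$
Since $(1-2\xi)(1-\xi)(1-3\xi)\ge1-6\xi$, this forces $\phi\ge\xi$. By (7),
$$
\mathbb E R(T)\ge\frac{\xi n\mu\beta}2=\frac{\xi^2U\beta}{2(k+1)}\ge\frac{\xi^5}{8(k+1)}\,U\,(T/U)^{\frac1{k+1}} .
$$
Some sequence in the support has at least this expected regret. ∎

## 8 Proof of Theorem 4

### Step 1: Consequences of the earlier theorems

For randomized algorithms, Theorem 3 with $p+4\eta\le a-k$ attains $\theta=1/(k+1)$. Conversely, take $U=\sqrt T$ and fix $a'\in(a,k+1)$. For large $T$, (2) gives $\mathbb E Q(T)\le a'U$ whenever $\mathcal U_T\le U$. Theorem 2 then forces $\theta\ge1/(k+1)$.

For deterministic algorithms and $k\ge2$, use Theorem 3 with $k-1$ in place of $k$, with $p=1$, and with $4\eta\le a-k$. This attains $\theta=1/k$. For $k=1$, play $q_t\equiv1$.

It remains to rule out a deterministic algorithm satisfying (2) with $\theta<1/k$. Suppose that one exists, and let $T$ be large.

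### Step 2: A sequence built by simulation

Fix $\xi\in(0,1)$ with $(k+1)(1-\xi)^2>a$. Put
$$
U=\sqrt T,\qquad\mu=U/T,\qquad\beta=\big(\xi/(2\mu)\big)^{1/k}\ge2 .
$$
Let $x_0=0$ and $x_i=\mu\beta^i$ for $1\le i\le k$, so that $x_k=\xi/2$.

The score is $1/2$ except during *episodes*. An episode of height $Z$ lasts $k+1$ rounds and has score $1/2+Z$. We start one at round $t$ whenever no episode is running, $q_t<1/2$, $t\le T-k$, and the previous heights sum to less than $U$.

To choose its height, let $1/2+v_i$ be the threshold the learner would play in round $t+i$ if rounds $t,\dots,t+i-1$ were all misses. Note that $v_0<x_0$.

- If $v_i<x_i$ for all $i\le k$, set $Z=1/2$ and call the episode *tall*. Its violation is at least $(k+1)(1-\xi)Z$.
- Otherwise, take the first $i\ge1$ with $v_i\ge x_i$, set $Z=x_{i-1}$, and call the episode *short*. Its first $i$ rounds are misses, so its regret is at least $x_i-x_{i-1}\ge\frac\beta2\max\{Z,\mu\}$.

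Let $S$ be the sum of all heights. Then $\mathcal U_T\le S\le U+1$, so (2) gives $R(T)\le T^{(1+\theta)/2+o(1)}$. We obtain a contradiction by proving
$$
R(T)\ge\beta U\,T^{-o(1)}=T^{(1+1/k)/2-o(1)}. \tag{8}
$$

### Step 3: The case $S\ge U$

If the tall episodes had total height at least $(1-\xi)S$, then $Q(T)\ge(k+1)(1-\xi)^2S>aS+K$, contrary to (2). So the short episodes have total height at least $\xi U$. This gives $R(T)\ge\xi\beta U/2$, which proves (8).

### Step 4: The case $S<U$

Let $M$ be the number of episodes. Every round $t\le T-k$ outside the episodes now has $q_t\ge1/2$. Replace the scores in those rounds by $0$. No feedback bit changes, so the learner plays the same thresholds.

The new sequence has upward variation at most $M+1$, and regret at least $\frac12\big(T-(k+1)(M+1)\big)$. Applying (2) to it shows that
$$
(k+1)(M+1)\ge T/2\qquad\text{or}\qquad T/4\le KT^\theta(M+2)^{1-\theta}.
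$$
Since $\theta<1$, either alternative gives $M\ge T^{1-o(1)}$. Fewer than $2U$ episodes are tall. On the original sequence, therefore, $R(T)\ge(M-2U)\beta\mu/2$, which proves (8). ∎

## 9 Proof of Theorem 5

Write $\ell=\log(T/P)$.

### Step 1: The upper bound

Let stage $j$ have center $c_j$ and radius $\lambda_j$. We regard the last stage as unfinished, and allow it to be empty.

We first choose times $\tau_j$ with $|r(\tau_j)-c_j|\le\lambda_j$. Take $\tau_1=1$. If stage $j$ finishes in round $e$, then the bits in rounds $e-1$ and $e$ differ. So at some $\tau_{j+1}\in[e-1,e]$, the path lies between $c_j$ and $q_e$. This interval has midpoint $c_{j+1}$ and half-length at most $\lambda_{j+1}$, as required. For the unfinished stage $j$, put $\tau_{j+1}=T$.

Let $V_j$ be the variation of $r(\cdot)$ on $[\tau_j,\tau_{j+1}]$, so that $\sum_jV_j=\mathcal P_T$. Every round $t$ of stage $j$, other than a finishing round, lies in this interval. Hence
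$$
|r_t-c_j|\le\lambda_j+\min\{V_j,1\}. \tag{9}
$$
There are three kinds of rounds.

- The first round of the stage costs at most $\lambda_j+V_j$.
- A round with index $i$ in which the bit does not change has $\sigma(r_t-c_j)\ge\frac32\lambda_jb^i$. By (9), it costs at most $V_j$, and $\frac12\lambda_jb^i\le\min\{V_j,1\}$. Since $\lambda_j\ge\rho$, the stage has at most $1+\log_b(2/\rho)$ such rounds.
- The finishing round lies in $[\tau_{j+1},\tau_{j+2}]$, and costs at most $2\lambda_{j+1}+V_{j+1}$.

If the stage finishes at an index $i\ge1$, the second item, applied to $i-1$, gives $\frac34\lambda_jb^i\le\frac32bV_j$. So in all cases $\lambda_{j+1}\le\rho+\frac34\lambda_j+\frac32bV_j$. Summing yields
$$
\sum_j\lambda_j\le4(1+\rho T)+6b\,\mathcal P_T .
$$
The three items give $R(T)\le3\sum_j\lambda_j+(3+\log_b(2/\rho))\mathcal P_T$, and (3) follows. Choosing $\rho=P/T$ and $b=\ell/\log^2\ell$ gives $R(T)\le(1+o(1))P\ell/\log\ell$.

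### Step 2: The random sequence for the lower bound

Fix $\xi\in(0,1/6]$, and define
$$
m=\Big\lfloor\frac{(1-\xi)\ell}{\log\ell}\Big\rfloor,\qquad n=\Big\lfloor\frac Tm\Big\rfloor,\qquad H=\xi^3,\qquad\nu=\frac{(1-3\xi)P}n,\qquad\mu=\frac{\xi P}n .
$$
Let $J=\lfloor\log_2(\xi H/\mu)\rfloor$. Since $n/P=(1+o(1))e^\ell/m$, we have $J=(1+o(1))\ell/\log2$.

Draw i.i.d. jumps $Z_l$. The value $H$ has probability $\nu/H$, the value $2^i\mu$ has probability $2^{-i}/J$ for $0\le i<J$, and the remaining mass is at $0$. This is a valid distribution for large $\ell$. Since $n\mathbb E Z_1=(1-2\xi)P$, Lemma 7 applies with $B=P$.

Divide time into $n$ blocks of length $m$, and start the score at level $0$. At the beginning of each live block $l$, move the score by $Z_l$. The move is upward if the current level is at most $1/2$, and downward otherwise. The score changes at no other time. It stays in $[0,1]$, and $\mathcal P_T\le P$.

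### Step 3: The cost of one block

Condition on the seed and on the earlier jumps, and consider a live block. Measure thresholds from the old level, in the direction of the jump. Let $v_t$ be the learner's $t$-th threshold in the block when all earlier bits in the block are misses (for an upward jump) or covers (for a downward jump). If $v_s<Z_l$ for all $s<t$, then $v_t$ is indeed played.

*Case 1: $v_t<2^J\mu$ for all $t\le m$.* Since $2^J\mu\le\xi H$, the outcome $Z_l=H$ contributes at least $(1-\xi)m\nu$ to the expected regret.

*Case 2: some $v_t\ge2^J\mu$.* For $0\le i<J$, let $t(i)$ be the first $t$ with $v_t\ge2^i\mu$. Let $n_t$ be the number of indices $i$ with $t(i)=t$, so that $\sum_{t\le m}n_t=J$.

Suppose that $n_t\ge1$, and let $i$ be the least index with $t(i)=t$. Then $v_t\ge2^{i+n_t-1}\mu$, and $v_t$ is played when $Z_l=2^i\mu$. This outcome contributes at least $(2^{n_t-1}-1)\mu/J$. Different values of $t$ use different outcomes, and the same expression is negative when $n_t=0$. By convexity, the expected regret is at least
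$$
\frac\mu J\sum_{t=1}^m\big(2^{n_t-1}-1\big)\ge\frac{m\mu}J\big(2^{J/m-1}-1\big).
$$
Here $2^{J/m}=\ell^{1/(1-\xi)+o(1)}$, $J=O(\ell)$ and $\mu\ge\xi\nu$. The bound therefore exceeds $m\nu$ for large $\ell$.

### Step 4: Summing over blocks

Each block is live with probability at least $1-\xi$. Hence
$$
\mathbb E R(T)\ge(1-\xi)^2nm\nu=(1-\xi)^2(1-3\xi)\,mP .
$$
Let $\ell\to\infty$ and then $\xi\to0$. This gives the lower bound $(1-o(1))P\ell/\log\ell$. ∎
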